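# Conditional regret-free strategies: existence and undecidability

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

A player who receives noisy signals can ensure, for any given $\varepsilon>0$, that each mixed action she uses often is $\varepsilon$-optimal against the signals observed while using it. We ask when one strategy does this for all $\varepsilon$. Such strategies lead to exact partially-specified correlated equilibria. One exists for all payoff functions if and only if the player's information is a partition. For a player who maximizes the worst-case payoff we give a simple necessary and sufficient condition on the payoffs. For a player who puts any positive weight on the best case, existence is algorithmically undecidable. When both cases have positive weight, this is so even with two actions.

*Journal of Economic Literature* classification numbers: C72, C73, D81, D83

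Keywords: partially-specified correlated equilibrium, conditional regret, Hurwicz criterion, approachability, undecidability.

## 1 Introduction

Under perfect monitoring, the empirical play of players who have no internal regret converges to the set of correlated equilibria (Foster and Vohra, 1997; Hart and Mas-Colell, 2000). Lehrer and Solan (2007) carried this program over to imperfect monitoring. Their solution concept is partially-specified correlated equilibrium (PSCE). A mediator recommends mixed actions, each player learns some statistics of the others' conditional play, and her recommendation must be optimal against the worst case that these statistics allow.

In their procedure a decision maker (DM) employs finitely many agents, each of whom plays one mixed action. She divides the stages among them so that every busy agent is $\varepsilon$-optimal against the signals he has collected. This leads to approximate PSCE. The present paper asks when the approximation can be removed.

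Under perfect monitoring, an action that is optimal against two distributions is optimal against their average. With partially-specified probabilities this fails, because the average of two records may be more ambiguous than either of them. At a fixed accuracy DM can employ two agents with slightly different mixed actions and keep their records apart. As $\varepsilon$ goes to zero the two mixed actions converge, and the records merge.

We show by a three-state example that this difficulty may be impossible to avoid. In particular, Theorem 2 of Lehrer and Solan (2007), which asserts that one strategy serves all accuracies, does not hold as stated. Their theorem for a fixed accuracy is unaffected. One is therefore led to ask which decision problems do admit such a strategy. We call them *learnable*.

We answer this question for a DM who puts weight $\alpha$ on the best case and $1-\alpha$ on the worst case (Hurwicz, 1951). Whatever $\alpha$ is, a signalling function makes all payoff functions learnable exactly when it reveals the probabilities of the cells of a partition and nothing else.

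For a given payoff function the answer depends on $\alpha$. When $\alpha=0$, the problem is learnable if and only if a mixed action that is uniquely optimal against each of several records remains optimal when they are pooled. Our main result is that for $\alpha>0$ no effective test exists. Given a finite payoff matrix and a finite signal matrix, it is undecidable whether DM can avoid regret.

The difference comes from ties. A pessimist who has two optimal mixed actions has a whole segment of them, and hence an unlimited supply of agents. With some optimism the set of optimal mixed actions may be finite. DM must then reuse her agents, diluting an old record before assigning a new duty. We show that nature can use the agents' records as the memory of a computation.

Several earlier results are close to ours. Perchet (2010) derived approximate internal no-regret from calibration. Perchet (2011) obtained vanishing internal regret at the optimal rate, with regret measured by realized payoffs. He also showed that finitely many worst-case best responses suffice, and noted that their regions of optimality need not be convex. Lehrer and Solan (2016) constructed internal regret-free strategies for general response correspondences. Our statements concern the 2007 definition, which tests the mixed action itself, as the equilibrium does.

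Noarov and Roth (2023) showed, under regularity assumptions, that a continuous scalar statistic can be calibrated exactly when its level sets are convex. Lemma 3 below is a sequential, set-valued form of their necessity argument. Theorem 3 shows that their characterization has no effective extension to set-valued responses. That pooling messages can destroy obedience is known in static settings (Anunrojwong, Iyer and Lingenbrink, 2024). Giordano (2026) studies a related failure of the revelation principle with partially-specified probabilities.

Section 2 describes the model, Section 3 states the results, and Section 4 contains the proofs.

## 2 Conditional regret and obedience

### 2.1 The decision problem

A *decision problem* consists of finite sets $A$ of actions, $\Omega$ of states and $S$ of signals, a payoff function $u:A\times\Omega\to\mathbb R$, and a signalling function $s:\Omega\to\Delta(S)$. Thus DM's information does not depend on her action; see Remark 1 for the general case. Put $X=\Delta(A)$ and $Y=\Delta(\Omega)$, and extend $u$ and $s$ linearly. The elements of $\mathcal M=s(Y)$ are called *footprints*, and $Y(\mu)=\{y\in Y: s(y)=\mu\}$.

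At stage $t$, DM chooses $x_t\in X$ and nature chooses $y_t\in Y$. The choices may be random, and are independent given the past. DM then observes a signal $s_t$ drawn from $s(y_t)$. She recalls her mixed actions and her signals, while nature may use the entire past.

Fix an *optimism index* $\alpha\in[0,1]$, and define
$$U(x,\mu)=\alpha\max_{y\in Y(\mu)}u(x,y)+(1-\alpha)\min_{y\in Y(\mu)}u(x,y),\qquad \rho(x,\mu)=\max_{x'\in X}U(x',\mu)-U(x,\mu).$$
The *response function* is $\mathrm R_\varepsilon(\mu)=\{x:\rho(x,\mu)\le\varepsilon\}$, and we write $\mathrm R=\mathrm R_0$. The polytope $Y(\mu)$ is Lipschitz in $\mu$ (Hoffman, 1952), so $\rho$ is Lipschitz. Hence this response function is robust and polynomially uniformly continuous, as Lehrer and Solan require. The case $\alpha=0$ is their worst-case response function.

### 2.2 Two ways of having no regret

For $B\subseteq X$, let $\mu^t_B$ be the footprint closest to the empirical distribution of the signals over the stages $k\le t$ with $x_k\in B$. The following is Definition 9 of Lehrer and Solan (2007).[^1]

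[^1]: They append DM's action to the signal. On a cell of diameter $\delta$ and non-negligible frequency this changes $\mu^t_B$ by $O(\delta)+o(1)$, which does not affect Definition 1.

**Definition 1** *A strategy is* conditional regret-free *if for every $\varepsilon>0$ there is $\delta>0$ with the following property. For every finite Borel partition of $X$ into cells of diameter less than $\delta$, and every strategy of nature, almost surely*
$$\frac1t\,\#\{k\le t:\ X(k)\subseteq \mathrm R_\varepsilon(\mu^t_{X(k)})\}\ge1-\varepsilon\quad\text{for all large }t,\tag{1}$$
*where $X(k)$ is the cell that contains $x_k$. The decision problem is* learnable *if such a strategy exists.*

The next definition expresses the equilibrium condition directly. Let $Q_t$ be the empirical distribution of $(x_k,y_k)_{k\le t}$. Convergence of distributions is always weak convergence.

**Definition 2** *A distribution $Q$ over $X\times Y$ is* obedient *if $x\in\mathrm R\big(s(\mathbb E_Q[y\mid x])\big)$ with $Q$-probability 1. A strategy is* obedient *if, against every strategy of nature, almost surely all accumulation points of $(Q_t)$ are obedient.*

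Every conditional regret-free strategy is obedient (Lemma 1). Our positive results construct conditional regret-free strategies, and our negative results exclude obedient ones. Theorems 1–3 therefore hold under either definition.

**Example 1** Let $\alpha=0$. There are three states, two actions, and two signals $\ell$ and $r$:

| | $\omega_1$ | $\omega_2$ | $\omega_3$ |
|---|---|---|---|
| payoff of $T$ | $1$ | $-1$ | $1$ |
| payoff of $B$ | $0$ | $0$ | $0$ |
| probability of $r$ | $0$ | $\frac12$ | $1$ |

Identify $x$ with the probability of $T$ and $\mu$ with the probability of $r$. Then $U(x,\mu)=x\,(1-4\min\{\mu,1-\mu\})$. The unique response to $\mu=0$ and to $\mu=1$ is $T$, and the unique response to $\mu=\frac12$ is $B$.

Suppose nature plays $\omega_1$ for a long time, and then $\omega_3$ for an equally long time. DM must stay close to $T$ in the first period. In the second period, any mixed action far from $T$ would collect essentially only the signal $r$, so she must again stay close to $T$. But then the record of $T$ is $\mu=\frac12$. Lemma 3 makes this argument precise, and shows that the problem is not learnable. ■

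## 3 Which problems are learnable

### 3.1 The role of the information

We say that $s$ is *partitional* if the distinct vectors among $s(\omega)$, $\omega\in\Omega$, are affinely independent. Group together the states that have the same signal distribution. Then $s$ is partitional precisely when the footprint determines the probability of each group.

**Theorem 1** *Fix $\alpha\in[0,1]$ and a signalling function $s$. All decision problems with signalling function $s$ are learnable if and only if $s$ is partitional. Otherwise, some problem with two actions is not learnable.*

### 3.2 The worst-case response function

Consider the following *pooling condition*.

**(P)** If $\mathrm R(\mu_1)=\dots=\mathrm R(\mu_m)=\{x\}$, then $x\in\mathrm R(\mu)$ for every $\mu\in\operatorname{conv}\{\mu_1,\dots,\mu_m\}$.

**Theorem 2** *Let $\alpha=0$. A decision problem is learnable if and only if it satisfies* (P). *In that case DM needs only finitely many mixed actions. For problems with rational data, learnability is decidable.*

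Condition (P) is weaker than convexity of the sets $\{\mu:x\in\mathrm R(\mu)\}$. If we add a duplicate of $T$ to Example 1, the set on which $T$ is optimal remains disconnected. However, $B$ is now the only response that is ever unique, and (P) holds.

### 3.3 A positive weight on the best case

**Theorem 3** *Fix a rational $\alpha\in(0,1]$. No algorithm decides whether a decision problem with rational data is learnable. If $\alpha<1$, this remains true for problems in which DM has two actions.*

In particular, (P) is necessary for every $\alpha$, but for rational $\alpha>0$ neither (P) nor any other decidable condition characterizes learnability.

### 3.4 Consequences for $n$-player games

Consider a finite game in which player $i$ has a signalling function $s_i:A_{-i}\to\Delta(S_i)$ and an optimism index $\alpha_i$. Regarding the other players as nature, she faces a decision problem with response function $\mathrm R^i$. A distribution $Q$ over profiles $(p_1,\dots,p_n)$ of mixed actions is an *$\varepsilon$-PSCE* if, with $Q$-probability at least $1-\varepsilon$,
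$$p_i\in\mathrm R^i_\varepsilon\big(s_i(\mathbb E_Q[p_{-i}\mid p_i])\big)\quad\text{for every }i.$$
Here $p_{-i}$ is the product distribution on $A_{-i}$. A *PSCE* is a $0$-PSCE. The original notion corresponds to $\alpha_i=0$ for all $i$.

**Theorem 4** *(a) If all players use conditional regret-free strategies, then almost surely every accumulation point of the empirical distribution of mixed-action profiles is a PSCE.*

*(b) Let $\alpha\in[0,1]$, and suppose that $s$ is not partitional. There is a two-player game, with $s_1=s$, $\alpha_1=\alpha$ and a perfectly informed player 2, in which some limit of $\varepsilon$-PSCE, as $\varepsilon\to0$, lies outside the closure of the set of PSCE.*

Theorems 1 and 2 thus give conditions under which a decentralized procedure converges to exact PSCE. Part (b) shows that this conclusion cannot in general be deduced from its approximate version. Note that the impossibility results of Theorems 1–3 concern strategies that work against all behavior of the opponents. They do not rule out procedures that rely on the opponents' cooperation.

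## 4 Proofs

### 4.1 Three lemmas

**Lemma 1** *Every conditional regret-free strategy is obedient.*

**Proof.** For $c\in[0,1]^A$, let $\mathcal P_n(c)$ be the partition of $X$ by the half-open dyadic cubes of side $2^{-n}$, translated by $c$. For each $c$, the following two statements hold almost surely.

- For every rational $\varepsilon>0$ and every $n$ for which the cubes have diameter less than $\delta(\varepsilon)$, Eq. (1) holds for $\mathcal P_n(c)$.
- For every $n$ and every cell $B$ of $\mathcal P_n(c)$, we have $\frac1t\sum_{k\le t}\mathbf 1_{\{x_k\in B\}}(e_{s_k}-s(y_k))\to0$. Here $e_b$ is the unit vector of the signal $b$, and we use the strong law for martingales.

By Fubini's theorem, almost every play has both properties for almost every $c$. Fix such a play and an accumulation point $Q$. Choose such a $c$ for which, in addition, the boundaries of all the cubes are $Q$-null.

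Along a subsequence with $Q_t\to Q$, the frequency of each cell $B$ tends to its $Q$-probability. If this probability is positive, then $\mu^t_B\to s(\mathbb E_Q[y\mid x\in B])$. Denote this limit by $m_n(x)$ for $x\in B\in\mathcal P_n(c)$. By (1) and the continuity of $\rho$,
$$Q\big(\rho(x,m_n(x))\le\varepsilon\big)\ge1-\varepsilon\quad\text{for all large }n.$$
By martingale convergence, $m_n(x)\to m(x):=s(\mathbb E_Q[y\mid x])$ almost surely. Hence $Q(\rho(x,m(x))\le\varepsilon)\ge1-\varepsilon$ for every rational $\varepsilon>0$, and $Q$ is obedient. ■

We use the following theorem of Blackwell (1956) on games with bounded random vector payoffs. Let $V$ be a closed set. Suppose that for every $\bar z$ there are a closest point $z\in V$ and a mixed action whose expected payoff $r$ satisfies $\langle\bar z-z,r-z\rangle\le0$ against every action of the opponent. Then the player has a strategy, depending only on the realized payoffs, under which the distance from the average payoff to $V$ tends to $0$ almost surely.

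A *cone* is a set closed under multiplication by nonnegative scalars; it need not be convex. We write $e_l\otimes\mu$ for the element of $(\mathbb R^S)^L$ whose $l$-th component is $\mu$ and whose other components vanish.

**Lemma 2** *Let $x^1,\dots,x^L$ be distinct mixed actions, and let $V\subseteq(\mathbb R_+^S)^L$ be a nonempty closed cone. Assume that:*

*(i) for every $z\in V$ and every $l$, either $z_l=0$ or $z_l$ is a positive multiple of a footprint $\mu$ with $x^l\in\mathrm R(\mu)$;*

*(ii) for every $z\in V$ and $\mu\in\mathcal M$ there is $l$ such that $z+t\,e_l\otimes\mu\in V$ for all small $t>0$.*

*Then there is a conditional regret-free strategy that uses only $x^1,\dots,x^L$.*

*In particular, such a strategy exists if $\mathcal M$ is a union of closed convex sets $C_1,\dots,C_L$ with $x^l\in\mathrm R(\mu)$ for all $\mu\in C_l$.*

**Proof.** When DM plays $x^l$ and observes $b$, give her the vector payoff $e_l\otimes e_b$. Let $z\in V$ be closest to $\bar z$. Since $V$ is a cone, $\langle\bar z-z,z\rangle=0$. By (ii), for every $\mu\in\mathcal M$ there is $l$ with $\langle\bar z-z,e_l\otimes\mu\rangle\le0$. By the minimax theorem, one distribution over the indices $l$ achieves this inequality in expectation for all $\mu\in\mathcal M$. Thus Blackwell's theorem applies, and the average payoff approaches $V$.

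Given $\varepsilon$, choose $\delta$ smaller than the distances between the $x^l$, and so small that moving $x$ by $\delta$ changes $\rho$ by at most $\varepsilon/2$. Each cell then contains at most one $x^l$. The mixed actions with frequency below $\varepsilon/L$ account for at most a fraction $\varepsilon$ of the stages. By (i), for large $t$ every other $x^l$ satisfies $\rho(x^l,\mu^t_B)\le\varepsilon/2$, where $B$ is its cell. This gives (1).

For the last assertion, take $V$ to be the product of the cones generated by the $C_l$. ■

Below, nature plays *in epochs*. These are consecutive blocks of stages that grow so fast that the time preceding a block is a vanishing fraction of its length.

**Lemma 3** *For every $\alpha$, if there is an obedient strategy then* (P) *holds.*

**Proof.** Let $\mathrm R(\mu_j)=\{x^*\}$ for $j\le m$, and let $\mu=\sum_j\beta_j\mu_j$ be a convex combination with all $\beta_j>0$. Nature divides each epoch into $m$ phases of relative lengths $\beta_1,\dots,\beta_m$. In phase $j$ it plays a fixed $y^j\in Y(\mu_j)$.

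Take a play on which all accumulation points are obedient. Pass to a subsequence of epochs along which the empirical distribution of DM's mixed actions in phase $j$ converges, say to $\pi_j$, for every $j$. The ends of the $r$-th phases yield an accumulation point $Q^r$ proportional to $\sum_{j\le r}\beta_j\,\pi_j\otimes\delta_{y^j}$.

Suppose that $\pi_j=\delta_{x^*}$ for all $j<r$. Under $Q^r$, the conditional footprint on the event $\{x\ne x^*\}$ is $\mu_r$. By obedience this event is null, so $\pi_r=\delta_{x^*}$. By induction, $x=x^*$ almost surely under $Q^m$, and obedience gives $x^*\in\mathrm R(\mu)$. ■

### 4.2 The proof of Theorem 1

Suppose that $s$ is partitional, with groups $\Omega_1,\dots,\Omega_J$. The probability $\beta_j(\mu)$ of $\Omega_j$ is an affine function of $\mu$, and
$$U(x,\mu)=\sum_j\beta_j(\mu)\Big[\alpha\max_{\omega\in\Omega_j}u(x,\omega)+(1-\alpha)\min_{\omega\in\Omega_j}u(x,\omega)\Big].$$
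Divide $X$ into finitely many polytopes on which all the brackets are affine, and let $x^1,\dots,x^L$ be their vertices. Every $\mathrm R(\mu)$ contains one of these points. Since $U$ is affine in $\mu$, the sets $\{\mu:x^l\in\mathrm R(\mu)\}$ are closed and convex. Lemma 2 applies.

Suppose now that $s$ is not partitional. For $f:\Omega\to\mathbb R$ put
$$H(\mu)=\alpha\max_{y\in Y(\mu)}\mathbb E_yf+(1-\alpha)\min_{y\in Y(\mu)}\mathbb E_yf.$$
We first find $f$ for which $H$ is not affine.

If some $s(\omega)$ is not an extreme point of $\mathcal M$, let $f_0$ be the indicator of all such states. The minimum of $\mathbb E_yf_0$ over $Y(\mu)$ is always $0$. The maximum vanishes at the extreme points of $\mathcal M$, but not everywhere. Take $f=f_0$ if $\alpha>0$, and $f=-f_0$ if $\alpha=0$.

If every $s(\omega)$ is extreme, use the affine dependence to choose a function $\tilde f$ on these points that has no affine extension. Take $f=\tilde f\circ s$. Then $H(s(\omega))=\tilde f(s(\omega))$, so $H$ is not affine.

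In both cases, by continuity, there are $\mu',\mu''$ with midpoint $\bar\mu$ such that $2H(\bar\mu)\ne H(\mu')+H(\mu'')$. Adding to $f$ an affine function of $s(\omega)$ adds the same affine function to $H$. We may therefore assume that
$$H(\mu')=H(\mu'')=-H(\bar\mu)\ne0.$$
Give DM two actions, with payoffs $f$ and $0$. Then $U(x,\mu)=xH(\mu)$. One action is the unique response to $\mu'$ and to $\mu''$, and the other is the unique response to $\bar\mu$. By Lemmas 1 and 3, the problem is not learnable. ■

### 4.3 The proof of Theorem 2

Necessity follows from Lemmas 1 and 3. For sufficiency, consider the polyhedron
$$K=\{(x,\lambda)\in X\times\mathbb R^S:\ \langle\lambda,s(\omega)\rangle\le u(x,\omega)\ \text{ for all }\omega\}.$$
By linear programming duality, $U(x,\mu)=\max\{\langle\lambda,\mu\rangle:(x,\lambda)\in K\}$; compare Lehrer (2012). Let $F(\mu)$ be the face of $K$ on which $\langle\lambda,\mu\rangle$ is maximal. Then $\mathrm R(\mu)$ is the projection of $F(\mu)$ on $X$. Thus $\mathrm R$ takes finitely many values, all of them convex.

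For each of the finitely many $x$ that is a unique response to some footprint, let $C_x$ be the closed convex hull of $\{\mu:\mathrm R(\mu)=\{x\}\}$. By (P) and continuity, $x$ is optimal throughout $C_x$.

For each face $F$ of the form $F(\mu)$ whose projection is not a singleton, let $C_F=\{\mu\in\mathcal M:F\subseteq F(\mu)\}$. This set is closed and convex, and every point of the projection of $F$ is optimal throughout it. These projections are infinite sets. We can therefore select a point $x_F$ from each, so that the selected points differ from one another and from all the unique responses.

The sets $C_x$ and $C_F$ cover $\mathcal M$, and Lemma 2 applies.

By Carathéodory's theorem it is enough to check (P) for $m=|S|$. It is then a first-order sentence about the real numbers, which is decidable (Tarski, 1951). ■

**Remark 1** Suppose the signal depends on DM's action and reveals it. Let $\bar s(\omega)$ be the signal distribution under the uniform mixed action. Judge optimality by the footprint $\bar s(y)$, which contains all the information DM could obtain. Then Theorems 1 and 2, applied to $\bar s$, characterize the existence of obedient strategies.

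Indeed, Lemma 3 does not use DM's observations. In Lemma 2, let DM draw $l$ as before. With probability $t^{-1/2}$ she plays the uniform mixed action and records $t^{1/2}e_l\otimes e_{s_t}$. Otherwise she plays $x^l$ and records $0$. The squared distance $D_t$ from the sum of the records to $V$ satisfies $\mathbb E[D_t\mid\text{past}]\le D_{t-1}+t^{1/2}$. Hence $D_t/t^2+\sum_{k>t}k^{-3/2}$ is a nonnegative supermartingale whose mean tends to $0$, and it tends to $0$ almost surely. By the strong law for martingales, the average of the vectors $e_{l_t}\otimes\bar s(y_t)$ also approaches $V$. The uniform stages have density zero, so the strategy is obedient.

### 4.4 The proof of Theorem 3

An instance of Post's correspondence problem is a list $(w_i,w_i')_{i\le m}$ of pairs of words over $\{1,2\}$. A solution is a nonempty sequence of indices with $w_{i_1}\cdots w_{i_k}=w'_{i_1}\cdots w'_{i_k}$. Whether a solution exists is undecidable (Post, 1946).

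We encode an instance by affine maps (step 1), define a set of acceptable records for each agent (step 2), and realize these sets by a decision problem (step 3). If there is no solution, the problem is learnable (step 4). If there is a solution, no strategy is obedient (steps 5 and 6).

The encoding of words by numbers is standard; see Paterson (1970). DM's strategy in step 4 maintains a consistent assignment to a few variables and forgets the rest. This idea is borrowed from the existential pebble games of Kolaitis and Vardi (1995).

**Step 1: Affine maps and a graph.**

For a word $w$ let $\varphi_w(a)=0.w+10^{-|w|}a$, where $0.w$ is read in decimal notation. Then $\varphi_{ww'}=\varphi_w\circ\varphi_{w'}$. Define $F_i:[0,1]^4\to[0,1]^4$ by
$$F_i(\xi)=\big(\varphi_{w_i}(\xi_1),\ 1-\varphi_{w_i'}(1-\xi_2),\ \varphi_{w_i'}(\xi_3),\ 1-\varphi_{w_i}(1-\xi_4)\big),$$
and let $\xi^\circ=(0.4,0.7,0.4,0.7)$. If $w=w_{i_1}\cdots w_{i_k}$ and $w'=w'_{i_1}\cdots w'_{i_k}$, then
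$$F_{i_1}\circ\dots\circ F_{i_k}(\xi^\circ)=\big(\varphi_w(0.4),\,1-\varphi_{w'}(0.3),\,\varphi_{w'}(0.4),\,1-\varphi_w(0.3)\big).$$
This vector belongs to the open set
$$E=\{\xi:\ \xi_1+\xi_2>1,\ \xi_3+\xi_4>1\}$$
exactly when the images of the interval $(0.3,0.4)$ under $\varphi_w$ and $\varphi_{w'}$ intersect. The numbers in these images have decimal expansions beginning with $w3$ and $w'3$, so they intersect exactly when $w=w'$. Let $\Xi$ be the closure of the set of all these vectors with $k\ge1$. Then $F_i(\Xi)\subseteq\Xi$, and the instance has a solution if and only if $\Xi\cap E\neq\emptyset$.

Form a directed graph with two *roots* and with *inner nodes* $(c,i)$, where $c\in\mathbb Z/3\mathbb Z$ and $i\le m$. Each edge $e$ carries a map $F_e$.

- From each $(c,i')$ there is an edge to each $(c+1,i)$, with map $F_i$.
- From each root there is an edge to each $(1,i)$, with map $\xi\mapsto F_i(\xi_1\xi^\circ_1,\dots,\xi_4\xi^\circ_4)$.

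The graph has no loops and no pair of opposite edges. The $j$-th coordinate of $F_e(\xi)$ is $F_{e,j}(\xi_j)$, where $F_{e,j}:[0,1]\to[0,1]$ is affine and strictly increasing.

**Step 2: Agents, signals and acceptable records.**

Each inner node $\nu$ has four agents, $(\nu,1),\dots,(\nu,4)$. Each root $\nu$ has one agent, whom all four symbols $(\nu,j)$ denote. Number these agents $1,\dots,G$, and add an agent $0$.

The set $S$ consists of a special signal $*$ and of disjoint sets $S_\theta$, one for each *type* $\theta$ in the table below. Each type has a set of nodes, called its *scope*, and designates some agents as *checkers* or *loaders*. Each designated agent $g$ has a *reading* $f_g(b)\in[0,1]$ of every signal $b$ of this type.

| type | signals | scope | checkers | loaders |
|---|---|---|---|---|
| start | a single one | both roots | none | both root agents, reading $1$ |
| $(e,j)$, for an edge $e:\nu\to\nu'$ and $j\le4$ | $b\in\{0,1\}$ | $\{\nu,\nu'\}$ | $(\nu,j)$, reading $b$ | $(\nu',j)$, reading $F_{e,j}(b)$ |
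| test at an inner node $\nu$ | $(b,b')\in\{0,1\}^2$ | $\{\nu\}$ | $(\nu,1),\dots,(\nu,4)$, reading $b,\,1-b,\,b',\,1-b'$ | none |

A type *erases* the agents $g\ge1$ whose node is outside its scope. A *request* of type $\theta$ is an element of $\Delta(S_\theta)$.

For $g\ge1$, let $L_g$, $C_g$ and $N_g$ be the sets of signals of the types for which $g$ is, respectively, a loader, a checker, or erased. For $z\in\mathbb R_+^S$ write $z(B)=\sum_{b\in B}z_b$. For $v\in[0,1]$ put
$$h_g(z,v)=\sum_{b\in L_g}z_b\,(f_g(b)-v)+\sum_{b\in C_g}z_b\,(v-f_g(b))-z(N_g).$$
Let $Z_g$ be the set of $z\in\mathbb R^S_+$ that are supported on $L_g\cup C_g\cup N_g$ and satisfy
$$z(N_g)\le z(L_g\cup C_g),\qquad h_g(z,v)\le0\ \text{ for some }v\in[0,1].\tag{2}$$
One may think of $v$ as a number stored by the agent. He can load readings below $v$ and check readings above $v$ without limit.

Call the agent *blank* if the first inequality in (2) is an equality. A blank agent satisfies $h_g(z,v)\le0$ for *every* $v\in[0,1]$.

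To accommodate footprints that are not requests, define
$$D=\{z\in\mathbb R^S_+:\ z(S\setminus\{*\})\le z_*\},\qquad W_g=Z_g+D\quad(g\ge1),$$
$$W_0=\{z\in\mathbb R^S_+:\ z\big(S\setminus(S_\theta\cup\{*\})\big)\ge z_*\ \text{ for every type }\theta\}.$$
By these definitions,
$$\text{every }\mu\in\Delta(S)\setminus W_0\text{ has the form }cq+d,\text{ with }c\ge0,\ q\text{ a request},\ d\in D.\tag{3}$$
A request belongs to $Z_g$ for each of its checkers (take $v=0$) and each of its loaders (take $v=1$). Hence $W_0,\dots,W_G$ cover $\Delta(S)$. Since $h_g$ is affine in $v$, it is enough to allow $v\in\{0,1\}$ in (2). Thus each $W_g$ is a union of two, possibly equal, rational polyhedral convex cones.

**Step 3: The decision problem.**

We construct a decision problem with $\mathcal M=\Delta(S)$, and distinct mixed actions $x^0,\dots,x^G$, such that
$$\mathrm R(\mu)=\{x^g:\ \mu\in W_g\}\quad\text{for all }\mu.\tag{4}$$

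Let $d'_g$ and $d''_g$ be the $\ell_1$-distances to the two cones that form $W_g$, and let $d_g=\min\{d'_g,d''_g\}$. By linear programming duality, each of $d'_g,d''_g$ is the maximum of a computable finite family of rational linear functions. Put
$$c_g=-d_g-\sum_{g'}\max\{d'_{g'},d''_{g'}\}=-d'_g-d''_g-\sum_{g'\ne g}\max\{d'_{g'},d''_{g'}\}.$$
These functions are concave. Since the $W_g$ cover $\Delta(S)$, the index $g$ maximizes $c_g(\mu)$ exactly when $\mu\in W_g$.

Divide $\Delta(S)$ into finitely many rational polytopes on which all the $c_g$ are affine, and let $P$ be the set of their vertices. For every convex combination $c$ of the functions $c_g$,
$$\max\Big\{\sum_{p\in P}\lambda_p\,c(p):\ \lambda\in\Delta(P),\ \sum_p\lambda_p\,p=\mu\Big\}=c(\mu).\tag{5}$$
Concavity gives one inequality, and a polytope containing $\mu$ gives the other. Every state defined below is indexed by some $p\in P$, and has signal distribution $p$.

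*The case $\alpha=1$.* The actions are the agents, the states are the pairs $(p,g)$, and $u(a,(p,g))=c_a(p)+\mathbf 1_{\{a=g\}}$. By (5),
$$U(x,\mu)=\sum_ax_ac_a(\mu)+\max_ax_a.$$
So (4) holds, with $x^g$ the pure action $g$.

*The case $\alpha<1$.* There are two actions, so $X=[0,1]$. Let $x^g=g/G$. Let $\Gamma$ bound all the $|c_g|$ on $\Delta(S)$, and choose a rational $C>4G^2\Gamma$. There are states $(p,g)^+$ for $g\le G$ and $(p,g)^-$ for $g<G$, with the following payoffs, which are affine in $x$:
$$u(x,(p,g)^+)=c_g(p)+C\big(x^2-(x-x^g)^2\big),$$
$$u(x,(p,g)^-)=-C'-\frac{\alpha C}{1-\alpha}\big((x^g+x^{g+1})x-x^gx^{g+1}\big).$$
In this case $x^2$ denotes the square of $x$. The constant $C'$ is so large that every minus state always pays less than every plus state.

Let $\psi$ be the piecewise linear function that interpolates the square function at the points $g/G$. The worst-case payoff is $-C'-\frac{\alpha C}{1-\alpha}\psi(x)$, whatever $\mu$ is. Hence maximizing $U(\cdot,\mu)$ is the same as maximizing
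$$J(x)=\max_{y\in Y(\mu)}u(x,y)-C\psi(x).$$
At $x=x^g$, the best state with signal distribution $p$ is $(p,g)^+$, because $C/G^2>2\Gamma$. By (5), $J(x^g)=c_g(\mu)\ge-\Gamma$. At the midpoint of $[x^g,x^{g+1}]$ we have
$$J\le\Gamma-\frac{C}{4G^2}-\frac{C}{4G^2}<-\Gamma.$$
On this interval $J$ is therefore convex and not constant, so it has no interior maximizer. This proves (4).

**Step 4: If there is no solution, the problem is learnable.**

A *valuation* on a scope assigns a vector $v_\nu$ to each of its nodes. We require $v_\nu\in\Xi\cup\{0\}$ at inner nodes, and $v_\nu\in\{0,(1,1,1,1)\}$ at roots. The agent $g=(\nu,j)$ receives the $j$-th coordinate of $v_\nu$, denoted $v_g$. A valuation is *legal* in the following cases:

- on the scope of the start, if at least one root has a nonzero vector;
- on the scope of an edge $e:\nu\to\nu'$, if $v_\nu=0$ or $v_{\nu'}=F_e(v_\nu)$;
- on the scope of a test, always.

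This is unambiguous, because there are no loops, no opposite edges, and no edge between the roots. Legal valuations have two properties.

*(A) A legal valuation on one scope agrees, on the common nodes, with some legal valuation on any other scope.*

Distinct scopes share at most one node, so it is enough to extend a vector given at one node. For the start, give the other root $(1,1,1,1)$. For an edge with $v_{\nu'}$ given, put $v_\nu=0$. For an edge with $v_\nu$ given, put $v_{\nu'}=F_e(v_\nu)$ if $v_\nu\neq0$, and $v_{\nu'}=0$ otherwise.

*(B) If $v$ is legal on the scope of $\theta$, and $q$ is a request of type $\theta$, then $h_g(q,v_g)\le0$ for some checker or loader $g$ of $\theta$.*

For the start, take a root agent with $v_g=1$. For the type $(e,j)$, let $\beta$ be the mean of $b$ under $q$. If $v_{(\nu,j)}\le\beta$, take the checker. Otherwise $v_\nu\ne0$, so $v_{(\nu',j)}=F_{e,j}(v_{(\nu,j)})\ge F_{e,j}(\beta)$, and we take the loader. For a test, if all four checkers failed, each coordinate of $v_\nu$ would exceed the corresponding mean reading. Then $v_\nu\in E$, which is impossible because there is no solution.

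Let $V^\circ$ be the set of $z\in Z_1\times\dots\times Z_G$ for which there are a scope $\Sigma$ and a legal valuation $v$ on it such that $h_g(z_g,v_g)\le0$ for the agents in $\Sigma$, and all other agents are blank. The legal valuations form compact sets, so $V^\circ$ is a closed cone. It contains $0$.

We claim that for every $z\in V^\circ$ and every request $q$ there is $g$ such that $z+t\,e_g\otimes q\in V^\circ$ for all small $t>0$. Let $(\Sigma,v)$ witness $z\in V^\circ$, and let $\Sigma'$ be the scope of the type of $q$.

Suppose that some agent $g$ outside $\Sigma'$ is not blank. Then he is in $\Sigma$, and $q$ is supported on $N_g$. Adding a small multiple of $q$ to $z_g$ preserves the first inequality in (2) and lowers $h_g$. The same witness still serves.

Otherwise all agents outside $\Sigma\cap\Sigma'$ are blank. Let $v'$ be the legal valuation on $\Sigma'$ given by (A). Blank agents accept every value, so $(\Sigma',v')$ also witnesses $z\in V^\circ$. Adding a multiple of $q$ to the record of the agent given by (B) preserves this witness. The claim follows.

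Now let $V=W_0\times(V^\circ+D^G)$, where $D^G$ is the product of $G$ copies of $D$. A sum of two closed subsets of the nonnegative orthant is closed, so $V$ is a closed cone. Condition (i) of Lemma 2 follows from (4). For (ii), give $\mu$ to agent $0$ if it lies in the convex cone $W_0$. Otherwise write $\mu=cq+d$ as in (3), and give $\mu$ to the agent whom the claim selects for $q$. The part $d$ is absorbed by the convex cone $D$. By Lemma 2, the problem is learnable.

**Step 5: From an obedient strategy to continuous time.**

A *script* is a step function $\phi:[0,\Theta]\to\Delta(S)$, where $\Theta$ and the breakpoints are integers. A *split* of $\phi$ is a family of measurable functions $\lambda_0,\dots,\lambda_G\ge0$ with sum $1$. In a split, agent $g$ holds at time $t$ the record $z_g(t)=\int_0^t\lambda_g\phi$.

*Claim. Suppose there is an obedient strategy. Let $\phi^1,\phi^2$ be scripts on $[0,\Theta]$ whose values are requests, and which coincide on $[0,1]$. Then they have splits that coincide on $[0,1]$, in which $z_0(t)=0$ and $z_g(t)\in Z_g$ for all $t$ and all $g\ge1$.*

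Attribute each stage $k$ to the agent $g_k$ whose mixed action is nearest to $x_k$, breaking ties by index. Put $\bar z^t_g=\frac1t\sum_{k\le t}\mathbf 1_{\{g_k=g\}}s(y_k)$. By (4), an obedient distribution $Q$ is concentrated on $\{x^0,\dots,x^G\}\times Y$, and satisfies $\mathbb E_Q[\mathbf 1_{\{x=x^g\}}s(y)]\in W_g$. Along any subsequence with $Q_t\to Q$, the vector $\bar z^t_g$ converges to this expectation. Therefore
$$d_g(\bar z^t_g)\to0\quad\text{almost surely, against every strategy of nature.}\tag{6}$$

Fix $\kappa\in(0,1)$, and put $\phi^i_\kappa=(1-\kappa)\phi^i+\kappa e_*$. In epoch $n$, which has $\Theta T_n$ stages, nature produces the footprints of $\phi^i_\kappa$, with one unit of time lasting $T_n$ stages. The index $i$ is determined by a fair coin, tossed after the first $T_n$ stages of the epoch.

By (6) there are $\gamma_n\to0$ such that, with probability greater than $\frac12$, we have $d_g(\bar z^t_g)\le\gamma_n$ for all $g$ and all $t$ in epoch $n$. Consequently, some history up to the toss has a continuation in this event for each of the two outcomes. Otherwise the probability of the event would be at most $\frac12$.

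After rescaling time, these two plays of the epoch define splits of $\phi^1_\kappa$ and $\phi^2_\kappa$ that coincide on $[0,1]$. The function $d_g$ is Lipschitz and positively homogeneous, and the time preceding the epoch is $o(T_n)$. Hence $\sup_td_g(z_g(t))\to0$ in these splits as $n\to\infty$. Taking weak-$*$ limits of the functions $\lambda_g$ along a subsequence, we obtain splits that coincide on $[0,1]$ and satisfy $z_g(t)\in W_g$ for all $g$ and $t$.

In these splits agent $0$ takes nothing. Indeed, during the first step of the script in which he took something, his record would be a positive multiple of $(1-\kappa)q+\kappa e_*$ for a request $q$, and this vector is not in $W_0$. For $g\ge1$, the coordinate $*$ of $z_g(t)$ is at most $\kappa\Theta$, so $z_g(t)$ is within $\ell_1$-distance $2\kappa\Theta$ of $Z_g$. Let $\kappa\to0$ and take weak-$*$ limits again. This proves the claim.

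**Step 6: If there is a solution, no strategy is obedient.**

A solution provides a path $\nu_0\to\nu_1\to\dots\to\nu_N$, with edges $e_1,\dots,e_N$, whose maps carry $(1,1,1,1)$ into $E$. Either root can serve as $\nu_0$, with the same maps. Define
$$\xi^0=(1,1,1,1),\qquad\xi^l=F_{e_l}\big((1-\gamma)\xi^{l-1}\big),$$
where $\gamma\in(0,1)$ is so small that $\xi^N\in E$. All the coordinates $\xi^l_j$ are positive. Choose $\beta,\beta'\in[0,1]$ such that
$$\xi^N_1-\beta,\qquad\xi^N_2-(1-\beta),\qquad\xi^N_3-\beta',\qquad\xi^N_4-(1-\beta')$$
are positive. Let $\eta>0$ be the smallest of these four numbers and of the numbers $\gamma\xi^l_j$. Fix an integer $\Lambda\ge2$ with $(\Lambda-1)\eta>1$.

For each choice of the root $\nu_0$, consider the script with the following phases.

1. The start request is played for one unit of time.
2. For $l=1,\dots,N$, and within each $l$ for $j=1,\dots,4$, there is a phase with the request of type $(e_l,j)$ in which $b$ has mean $(1-\gamma)\xi^{l-1}_j$.
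3. The last phase has a request of the test type at $\nu_N$, in which $b$ and $b'$ have means $\beta$ and $\beta'$.

Each phase after the first lasts $\Lambda$ times as long as all the preceding phases together.

Suppose there is an obedient strategy, and take the splits given by step 5. The first phase erases all agents at inner nodes, and they hold nothing, so by (2) they take nothing in it. Hence one of the root agents takes at least $\frac12$. We follow the script that belongs to his root.

We show by induction that *in every phase after the first, each agent other than the loader takes at most the amount he held when the phase began*. This implies that in a phase preceded by time $T$, the loader takes at least $(\Lambda-1)T$.

For an erased agent the assertion follows from the first inequality in (2). An agent who is neither erased, nor a checker, nor a loader takes nothing. It remains to consider a checker $g=(\nu_l,j)$.

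If $l\ge1$, he was the loader in the phase $(e_l,j)$. Let $T$ be the time preceding that phase, and $a$ the amount he took in it. By the induction hypothesis, $a\ge(\Lambda-1)T$. If $l=0$, he was a loader in the first phase, and the corresponding numbers are $T=0$ and $a\ge\frac12$. In both cases $a\eta>T$, and the mean reading of what he loaded in that phase is $\xi^l_j$.

From that phase through the current one, his node has been in the scope of every request, and he has not been a loader again. So everything he has taken since consists of requests that he checks, and their mean readings are at most $\xi^l_j-\eta$. Suppose the total amount of these reached $a$ at some time $t$. What he held before loading contributes at least $-T$ to $h_g$. Therefore, for every $v\in[0,1]$,
$$h_g(z_g(t),v)\ \ge\ a(\xi^l_j-v)+a(v-\xi^l_j+\eta)-T\ =\ a\eta-T\ >\ 0.$$
This contradicts (2). So he takes less than $a$ in the current phase, and the induction is complete.

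The last phase has no loader. If $T$ is the time preceding it, the agents together take at most $T$ during this phase, whereas it lasts $\Lambda T>T$. This is a contradiction.

The construction in steps 1–3 is effective. By steps 4–6 and Lemma 1, the resulting problem is learnable if and only if the instance has no solution. ■

### 4.5 The proof of Theorem 4

For part (a), apply Lemma 1 to each player, with $y_t$ the product of the other players' mixed actions at stage $t$.

For part (b), give player 1 the two-action problem constructed in Section 4.2, and let $\Omega$ be the action set of player 2. Name player 1's actions so that $T$ is the unique response to $\mu'$ and $\mu''$, and $B$ is the unique response to their midpoint $\bar\mu$. Choose $y'\in Y(\mu')$ and $y''\in Y(\mu'')$. Since $s$ is not partitional, $|\Omega|\ge3$, so some pure action $\omega_0$ differs from both $y'$ and $y''$. Player 2 receives $1$ at $(B,\omega_0)$ and $0$ otherwise.

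Let $Q^\eta$ give probability $\frac12$ to each of the profiles $(T,y')$ and $((1-\eta)T+\eta B,\,y'')$. For $\eta>0$, player 1's recommendation reveals the profile, and each player can gain at most $O(\eta)$. Thus $Q^\eta$ is an $O(\eta)$-PSCE, and $Q^\eta\to Q^0$ as $\eta\to0$.

Suppose that a sequence of PSCE converges to $Q^0$. In a PSCE, player 2 accepts a recommendation other than $\omega_0$ only if the conditional probability of $B$ is zero. So $p_1=T$ almost surely on the event $\{p_2\ne\omega_0\}$. This event is open and has $Q^0$-probability $1$, so its probability tends to $1$ along the sequence. It follows that the probability of $\{p_1=T\}$ tends to $1$, and that the footprint conditional on $p_1=T$ tends to $\bar\mu$. By continuity, $T\in\mathrm R(\bar\mu)$, a contradiction. ■
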